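\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\grad}{\nabla}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}

\title{A Short Convergence Proof for\\ Auto-Conditioned Frank-Wolfe Algorithms}
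\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-conditioned Frank-Wolfe methods compute their stepsizes from the curvature observed along the iterates, so they need neither a Lipschitz constant nor a line search. Giang-Tran, Shafiee and Ho-Nguyen proved that these methods attain the classical nonconvex, convex and accelerated rates. We give a shorter proof of their four convergence theorems, with the same or smaller constants. The convex rate comes from a single telescoping sum over the whole sequence of iterates. The longest step of their general analysis, a count of the states that the pairwise variant can visit, is replaced by one observation: the best atom can become the worst active atom only after the iterates have moved. This also lowers the dependence of the pairwise rates on the number of atoms from factorial to linear, without changing the algorithm.
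\end{abstract}

\section{Introduction}

We study projection-free methods for the problem
\begin{equation}\label{eq:opt}
  \min_{x\in\cX}~f(x),
\end{equation}
which is assumed to have a minimizer $x^\star$. The following two assumptions are in force throughout.

\begin{assumption}[Dictionary]\label{ass:dict}
The set $\cX$ is the convex hull $\conv(\cA)$ or the linear span $\lin(\cA)$ of a compact set $\cA\subset\R^n$ of diameter $D$. The elements of $\cA$ are called atoms.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $f:\R^n\to\R$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$.
\end{assumption}

The classical closed-loop (or short) step of a Frank-Wolfe method requires the value of $L$. Giang-Tran, Shafiee and Ho-Nguyen~\cite{GSH} use instead a running estimate built from the observed curvature
\[
  \ell(x,y):=\frac{2\,|f(y)-f(x)-\grad f(x)^\top(y-x)|}{\|y-x\|^2}\quad(x\neq y),\qquad \ell(x,x):=0 .
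\]
Their main result \cite[Theorems~1 and~2]{GSH} is a guarantee for every admissible direction-finding subroutine. For the closed-loop, Matching Pursuit, pairwise and away-step subroutines, it yields the rate $\cO(1/\sqrt t)$ for stationarity, and the rate $\cO(1/t)$ for the objective error when $f$ is convex. Faster rates hold under more structure \cite[Theorems~3 and~4]{GSH}.

Their proofs pass to a subsequence of iterations that make guaranteed progress. The sublinear convex rates are verified on this subsequence by induction with case distinctions, and counting arguments then transfer them to the whole sequence. For the pairwise subroutine, the count enumerates the possible iterates and loses a factor $3|\cA|!+1$. We take a more direct route, and our contributions are as follows.

\begin{enumerate}[label=$\diamond$,leftmargin=*]
\item We prove the general guarantee with exactly the constants of~\cite{GSH}. In the convex case, each iteration of the subsequence raises the reciprocal of the error by at least a fixed amount, whether or not its stepsize is capped, and no iteration lowers it. Adding up these increments replaces both the induction and the transfer.

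\item We remove the enumeration from the pairwise analysis. The pigeonhole principle and one use of Assumption~\ref{ass:smooth} show that $|\cA|$ consecutive pairwise steps together achieve the decrease guaranteed for one uncapped step (Lemma~\ref{lem:pairwise}). Hence $|\cA|$ takes the place of $3|\cA|!+1$ in the nonconvex, convex and linear rates. This lemma is the new idea of the paper.

\item We recover the accelerated rates in the same way. On strongly convex sets, a telescoping sum replaces the three-case induction of~\cite{GSH}, and the resulting $\cO(1/t^2)$ bound is at least $288$ times smaller.
\end{enumerate}

No result of~\cite{GSH} is assumed. Apart from textbook properties of smooth and convex functions, we quote one fact, which~\cite{GSH} also quotes: a geometric constant in the statement of Theorem~\ref{thm:linear} is positive.

\subsection{Related Works}

\paragraph{Auto-Conditioned Methods.}
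Stepsizes based on local curvature were developed by Malitsky and Mishchenko~\cite{MM}, and for nonconvex problems by Lan, Li and Xu~\cite{LLX}. Yagishita and Ito~\cite{YI} treat a nonconvex Frank-Wolfe method and use the fact that the curvature can be badly underestimated only logarithmically often. The algorithm and the index sets below are those of~\cite{GSH}. Our Lemmas~\ref{lem:basic}--\ref{lem:count} and the averaging proof of Theorem~\ref{thm:nonconvex} are condensed versions of arguments given there.

\paragraph{Closed-Loop Frank-Wolfe and Matching Pursuit.}
Telescoping a negative power of the error is a classical device~\cite{Polyak}. Wirth, Pe\~na and Pokutta~\cite[Lemma~2.6 and Theorem~3.2]{WPP} apply it to Frank-Wolfe methods with short steps or exact line search, after a separate initial phase of linear convergence. We use the same device without splitting the run into phases. Fast rates on strongly convex sets go back to Levitin and Polyak~\cite{LP} and Garber and Hazan~\cite{GH}; see Pe\~na~\cite{Pena} for sharper constants. The geometric inequality behind them, Lemma~\ref{lem:scaling}, is well known. The joint treatment of Matching Pursuit and Frank-Wolfe is due to Locatello et al.~\cite{Loc}.

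\paragraph{Pairwise and Away-Step Frank-Wolfe.}
Lacoste-Julien and Jaggi~\cite{LJ} proved global linear convergence of both variants. Their paper contains the factor $2$ for away steps and the factor $3|\cA|!+1$ for pairwise steps, which reappear in \cite{Ped,GSH}. Later work avoids the factorial by modifying the method: Tsuji, Tanaka and Pokutta~\cite{TTP} confine pairwise steps to the active set, Palmieri et al.~\cite{Pal} limit the number of consecutive swaps, and Rinaldi and Zeffiro~\cite{RZ} freeze the gradient along a chain of short steps. The last of these is closest to Lemma~\ref{lem:pairwise}. It also groups short steps together, and it compares gradients at nearby points to handle a full Frank-Wolfe step \cite[Proposition~3.2]{RZ}. Counting over a stretch of iterations with almost equal gradients also appears in Lin's asymptotic analysis of decomposition methods~\cite{Lin}. We are not aware of an earlier general bound for the unmodified pairwise method in which the factorial is replaced by a polynomial.

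\subsection{Notation and Outline}

For iterates $x_t$ and search directions $d_t$, we write
\[
  \Delta_t:=f(x_t)-f(x^\star),\qquad g_t:=\grad f(x_t)^\top d_t .
\]
We fix $\eta\in(1,2)$, which is used only in the analysis, and set
\[
  c:=1-\frac{\eta}{2},\qquad K:=\frac{LD^2}{c}=\frac{2LD^2}{2-\eta}.
\]
Section~\ref{sec:framework} describes the algorithm and its subroutines. Section~\ref{sec:general} proves the general guarantee, and Section~\ref{sec:acc} proves the accelerated rates. Theorems~\ref{thm:nonconvex}--\ref{thm:linear} are numbered like their counterparts in~\cite{GSH}. The first two depend only on Lemma~\ref{lem:basic}.

\section{The Auto-Conditioned Framework}\label{sec:framework}

\begin{algo}[\texttt{AC-FW} \cite{GSH}]\label{alg}
Take a damping sequence $\{r_t\}_{t\ge0}$ and a point $x_{-1}\in\cA$. Let $x_0\in\argmin_{v\in\cA}\grad f(x_{-1})^\top v$ and $L_0=\ell(x_{-1},x_0)$. For $t=0,1,\dots$, do the following.
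\begin{enumerate}[label=\arabic*.]
\item Find $v_t\in\argmin_{v\in\cA}\grad f(x_t)^\top v$. Obtain a direction $d_t$ and a cap $\gamma_t^{\max}$ from the subroutine.
\item Compute
\[
  \gamma_t=\min\Big\{\frac{g_t}{L_t\|d_t\|^2},\,\gamma_t^{\max}\Big\},\qquad
  \bar x_{t+1}=x_t-\gamma_td_t,\qquad
  L_{t+1}=\max\{\ell(x_t,\bar x_{t+1}),\,r_tL_t\}.
\]
\item If $f(\bar x_{t+1})<f(x_t)$, \emph{accept} the step and set $x_{t+1}=\bar x_{t+1}$. Otherwise set $x_{t+1}=x_t$.
\end{enumerate}
\end{algo}

So that the stepsize is defined, we assume $L_0>0$, as in \cite[Lemma~3]{GSH}, and we read $g_t/\|d_t\|^2$ as $0$ when $d_t=0$.

\begin{definition}
Let
\[
  \cI_\eta:=\{t\ge0: L_{t+1}\le\eta L_t\},\qquad
  \cG:=\{t\ge0:\gamma_t^{\max}\ge1\ \text{or}\ \gamma_t<\gamma_t^{\max}\}.
\]
We call the iterations in $\cG\cap\cI_\eta$ \emph{productive}, and let $N_t$ be the number of productive iterations $k<t$.
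\end{definition}

The convex rates in~\cite{GSH} are stated at the productive iterations $h_0<h_1<\cdots$. Ours hold at every $t$, and they specialize to that form because $N_{h_j}=j$. The next two conditions are assumed from now on.

\begin{condition}[Damping]\label{cond:damp}
Each $r_t$ lies in $(0,1]$, and $r:=\prod_{t\ge0}r_t>0$.
\end{condition}

\begin{condition}[Admissibility]\label{cond:sub}
For every $t$, we have $g_t\ge0$, $\|d_t\|\le D$, and $x_t-\gamma d_t\in\cX$ for $0\le\gamma\le\gamma_t^{\max}$. If $f$ is convex, there is also a constant $R\ge1$ with $\Delta_t\le Rg_t$ for every $t$.
\end{condition}

In~\cite{GSH}, the sign of $g_t$ is a standing convention, and $\cG$ is further required to be infinite. We do not need that requirement. By Condition~\ref{cond:sub} and the acceptance test, $\Delta_t$ is nonnegative and nonincreasing.

\begin{lemma}\label{lem:basic}
Algorithm~\ref{alg} has the following properties.
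\begin{enumerate}[label=(\roman*)]
\item We have $0<L_t\le L$ for all $t$, and at most $B:=\lfloor\log_\eta(L/(rL_0))\rfloor$ iterations lie outside $\cI_\eta$.
\item If $t\in\cI_\eta$, then $\Delta_t-\Delta_{t+1}\ge c\gamma_tg_t$. In particular, such a step is accepted whenever $\gamma_t>0$.
\item If $t$ is productive, then
\[
  \Delta_t-\Delta_{t+1}\ \ge\ cg_t\min\Big\{1,\frac{g_t}{L\|d_t\|^2}\Big\}\ \ge\ \min\Big\{cg_t,\frac{g_t^2}{K}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Smoothness gives $\ell\le L$, so the update keeps $L_t\le L$. We always have $L_{k+1}\ge r_kL_k$, and $L_{k+1}\ge\eta r_kL_k$ if $k\notin\cI_\eta$. If $b$ iterations outside $\cI_\eta$ precede $t$, then $L\ge L_t\ge\eta^b rL_0>0$. Thus $b\le B$.

(ii) Since $\ell(x_t,\bar x_{t+1})\le L_{t+1}\le\eta L_t$ and $\gamma_tL_t\|d_t\|^2\le g_t$,
\[
  f(x_{t+1})\le f(\bar x_{t+1})\le f(x_t)-\gamma_tg_t+\frac{\eta L_t}{2}\gamma_t^2\|d_t\|^2\le f(x_t)-c\gamma_tg_t .
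\]
If $\gamma_t>0$, then $g_t>0$, so the decrease is strict.

(iii) For $t\in\cG$, either $\gamma_t\ge1$ or $\gamma_t=g_t/(L_t\|d_t\|^2)$. Insert this in (ii), and use $L_t\le L$ and $\|d_t\|\le D$.
\end{proof}

\subsection{Four Admissible Subroutines}

The subroutines considered in~\cite{GSH} are listed below.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Subroutine & $\cX$ & $d_t$ & $\gamma_t^{\max}$\\
\hline
Closed-loop (\texttt{CFW}) & $\conv(\cA)$ & $x_t-v_t$ & $1$\\
Matching Pursuit (\texttt{MP}) & $\lin(\cA)$ & $-v_t$ & $\infty$\\
Pairwise (\texttt{PFW}) & $\conv(\cA)$ & $s_t-v_t$ & $\lambda_t(s_t)$\\
Away-step (\texttt{AFW}), on an away step & $\conv(\cA)$ & $s_t-x_t$ & $\lambda_t(s_t)/(1-\lambda_t(s_t))$\\
\hline
\end{tabular}
\end{center}
The last two maintain a convex combination $x_t=\sum_{s\in\cS_t}\lambda_t(s)\,s$ with positive weights on an \emph{active set} $\cS_t\subseteq\cA$, starting from $\cS_0=\{x_0\}$, and they choose $s_t\in\argmax_{s\in\cS_t}\grad f(x_t)^\top s$. The \texttt{AFW} subroutine takes an away step if $\grad f(x_t)^\top(s_t-x_t)>\grad f(x_t)^\top(x_t-v_t)$, and a \texttt{CFW} step otherwise.

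The weights change only after an accepted step. The new ones are found by substituting the combination for $x_t$ into $x_t-\gamma_td_t$ and collecting terms. Thus only $v_t$ can enter the active set, and an accepted pairwise or away step with $\gamma_t=\gamma_t^{\max}$ removes $s_t$.

As in~\cite{GSH}, we impose the first assumption below whenever \texttt{MP} is used, and the second whenever \texttt{PFW} is used. Here $\|x\|_\cA:=\inf\{\tau>0:x\in\tau\conv(\cA)\}$.

\begin{assumption}[Symmetric dictionary]\label{ass:mp}
We have $\cA=-\cA$. If $f$ is convex, then in addition
\[
R_\cA:=\max\big\{1,\ \sup\{\|x-x^\star\|_\cA: x\in\cX,\ f(x)\le f(x_0)\}\big\}<\infty .
\]
\end{assumption}

\begin{assumption}[Finitely many atoms]\label{ass:finite}
We have $|\cA|<\infty$.
\end{assumption}

\begin{lemma}\label{lem:admissible}
All four subroutines satisfy Condition~\ref{cond:sub}, with $R=R_\cA$ for \texttt{MP} and $R=1$ for the others.
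\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
For the three subroutines on $\conv(\cA)$, the direction is a difference of two points of $\cX$, so $\|d_t\|\le D$. The caps ensure that $x_t-\gamma d_t$ is again a convex combination of atoms. Moreover,
\[
  g_t\ge\grad f(x_t)^\top(x_t-v_t)=\max_{x\in\cX}\grad f(x_t)^\top(x_t-x)\ge0 ,
\]
and for convex $f$ the choice $x=x^\star$ gives $g_t\ge\Delta_t$. For \texttt{MP}, feasibility is clear, and symmetry gives $\|d_t\|\le D/2$ and $g_t=\max_{v\in\cA}\grad f(x_t)^\top v\ge0$. If $f$ is convex, then $\Delta_t\le\grad f(x_t)^\top(x_t-x^\star)\le\|x_t-x^\star\|_\cA\,g_t\le R_\cA g_t$.
\end{proof}

\subsection{Closed-Loop, Matching Pursuit and Away-Step Subroutines}

For these three subroutines, productive iterations are frequent.

\begin{lemma}\label{lem:count}
We have $N_t\ge t-B$ for \texttt{CFW} and \texttt{MP}, and $N_t\ge t/2-B$ for \texttt{AFW}.
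\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $b$ be the number of $k<t$ in $\cI_\eta\setminus\cG$, so that $N_t\ge t-B-b$. For \texttt{CFW} and \texttt{MP}, $b=0$. For \texttt{AFW}, each such $k$ has $0<\gamma_k=\gamma_k^{\max}<1$. It is therefore an accepted away step that shrinks the active set. Hence $1\le|\cS_t|\le1+(t-b)-b$, which gives $b\le t/2$.
\end{proof}

\subsection{Pairwise Frank-Wolfe Subroutine}

A capped pairwise step may exchange one active atom for another while making very little progress. Rather than count these steps, we bound the sum of consecutive stepsizes from below. A \emph{window} is a set of $|\cA|$ consecutive iterations, all of which lie in $\cI_\eta$.

\begin{lemma}\label{lem:pairwise}
Under \texttt{PFW}, every window $W=\{a,\dots,b-1\}$ satisfies
\[
  \Delta_a-\Delta_b\ \ge\ \frac1K\,\min_{k\in W}g_k^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pairwise}]
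Let $\varepsilon:=\min_{k\in W}g_k$ and $\Gamma:=\sum_{k\in W}\gamma_k$. We may assume $\varepsilon>0$, so that all stepsizes in $W$ are positive. By Lemma~\ref{lem:basic}(ii), these steps are accepted and $\Delta_a-\Delta_b\ge c\varepsilon\Gamma$. It therefore suffices to find $j\in W$ with $g_j\le LD^2\Gamma$. If $\gamma_j<\gamma_j^{\max}$ for some $j\in W$, then $g_j=L_j\|d_j\|^2\gamma_j$, and we are done.

Otherwise each step $k\in W$ removes $s_k$ from the active set. Two of the $|\cA|+1$ atoms $v_a,s_a,\dots,s_{b-1}$ coincide. So either $s_j=v_a$ for some $j$, where $j>a$ because $g_a>0$, or some atom is removed twice and must have re-entered in between. In both cases, $s_j=v_i$ for some $i<j$ in $W$. The choice of $v_i$ then gives $\grad f(x_i)^\top d_j=\grad f(x_i)^\top(v_i-v_j)\le0$, and so
\[
  g_j\le\big(\grad f(x_j)-\grad f(x_i)\big)^\top d_j\le LD\,\|x_j-x_i\|\le LD^2\,\Gamma. \qedhere
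\]
\end{proof}

To treat the four subroutines together, we define
\begin{equation}\label{eq:nt}
  n_t:=\Big\lfloor\frac tm\Big\rfloor-B,\qquad
  m:=\begin{cases}1&\text{for \texttt{CFW} and \texttt{MP}},\\ 2&\text{for \texttt{AFW}},\\ |\cA|&\text{for \texttt{PFW}}.\end{cases}
\end{equation}
For \texttt{CFW}, \texttt{MP} and \texttt{AFW}, Lemma~\ref{lem:count} gives $N_t\ge n_t$. For \texttt{PFW}, the first $t$ iterations contain $\lfloor t/m\rfloor$ disjoint blocks of $m$ consecutive iterations. At most $B$ of these contain an iteration outside $\cI_\eta$, so at least $n_t$ are windows.

\begin{remark}
The indices $h_j$ of~\cite{GSH} exist for every $j$ under all four subroutines, although our bounds do not rely on this. By Lemma~\ref{lem:count}, only \texttt{PFW} needs comment. If its productive iterations were finite in number, all iterations from some time $T$ on would lie in $\cI_\eta\setminus\cG$. Each would strictly decrease $f$ and move the entire weight of one atom to another. All later weights would then be subset sums of those at time $T$, leaving only finitely many possible iterates, a contradiction.
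\end{remark}

\section{General Convergence Guarantees}\label{sec:general}

The two theorems of this section hold for any subroutine that satisfies Condition~\ref{cond:sub}. Their corollaries give explicit rates in $t$ for the four subroutines above.

\subsection{Nonconvex settings}

The proof of Lemma~\ref{lem:admissible} shows that $g_t$ dominates the Frank-Wolfe gap on $\conv(\cA)$, and equals $\max_{v\in\cA}\grad f(x_t)^\top v$ on $\lin(\cA)$. For these subroutines, a small $g_t$ thus certifies approximate stationarity.

\begin{theorem}\label{thm:nonconvex}
If $N_t\ge1$, then some productive iteration $k<t$ satisfies
\[
  g_k\le\begin{cases}
    \sqrt{K\Delta_0/N_t}&\text{if } g_k\le LD^2,\\[0.5ex]
    \Delta_0/(cN_t)&\text{if } g_k>LD^2 .
  \end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The decreases $\Delta_k-\Delta_{k+1}$ are nonnegative and sum to at most $\Delta_0$. Hence some productive $k<t$ has a decrease of at most $\Delta_0/N_t$, and Lemma~\ref{lem:basic}(iii) gives $\min\{cg_k,g_k^2/K\}\le\Delta_0/N_t$. The minimum equals $g_k^2/K$ if $g_k\le LD^2$, and $cg_k$ otherwise.
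\end{proof}

With $t+1$ in place of $t$, this is \cite[Theorem~1]{GSH}.

\begin{corollary}\label{cor:nonconvex}
For each of the four subroutines and every $t$ with $n_t\ge1$,
\[
  \min_{k<t}g_k\le\max\Big\{\frac{\Delta_0}{cn_t},\sqrt{\frac{K\Delta_0}{n_t}}\Big\}=\cO(1/\sqrt t).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
For \texttt{PFW}, one of the $n_t$ disjoint windows has a decrease of at most $\Delta_0/n_t$, and we apply Lemma~\ref{lem:pairwise} to it. For the other subroutines, use Theorem~\ref{thm:nonconvex} and $N_t\ge n_t$.
\end{proof}

\subsection{Convex settings}

Under convexity, we measure progress by the growth of $1/\Delta_t$.

\begin{theorem}\label{thm:convex}
Suppose that $f$ is convex, and let
\[
  \delta:=\frac Rc-1=\frac{2R}{2-\eta}-1,\qquad
  C:=\max\{\delta\Delta_0,\,R^2K\}=\max\Big\{\delta\Delta_0,\,\frac{2LR^2D^2}{2-\eta}\Big\}.
\]
Then $\Delta_t\le C/(N_t+\delta)$ for every $t\ge0$.
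\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We may assume $\Delta_t>0$. Let $k<t$ be productive, and put $P:=\Delta_k-\Delta_{k+1}$. By Lemma~\ref{lem:basic}(iii) and $\Delta_k\le Rg_k$, either $\Delta_k^2\le R^2KP$ or $\Delta_k\le(R/c)P$. The second alternative says that $\Delta_{k+1}\le\delta P$. Since $\Delta_{k+1}\le\Delta_k\le\Delta_0$, both alternatives give $\Delta_k\Delta_{k+1}\le CP$, that is,
\[
  \frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac1C .
\]
At every other $k<t$, the left-hand side is nonnegative. Summing gives $1/\Delta_t\ge1/\Delta_0+N_t/C\ge(\delta+N_t)/C$.
\end{proof}

At $t=h_j$, the bound reads $\Delta_{h_j}\le C/(j+\delta)$, which is exactly \cite[Theorem~2]{GSH}.

\begin{corollary}\label{cor:convex}
Suppose that $f$ is convex and $n_t\ge0$. Then $\Delta_t\le C/(n_t+\delta)$ for \texttt{CFW}, \texttt{MP} and \texttt{AFW}, and $\Delta_t\le(K+\Delta_0)/(n_t+1)$ for \texttt{PFW}. In all four cases, $\Delta_t=\cO(1/t)$.
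\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The first bound follows from Theorem~\ref{thm:convex} and $N_t\ge n_t$. For \texttt{PFW}, assume $\Delta_t>0$, take a window $\{a,\dots,b-1\}$ with $b\le t$, and put $P:=\Delta_a-\Delta_b$. On this window $g_k\ge\Delta_k\ge\Delta_b$, so Lemma~\ref{lem:pairwise} gives $\Delta_b^2\le KP$. Therefore
\[
  \Delta_a\Delta_b=\Delta_b^2+P\Delta_b\le(K+\Delta_0)P .
\]
The reciprocal error thus grows by at least $1/(K+\Delta_0)$ over each of $n_t$ disjoint windows, and it starts above that value.
\end{proof}

\section{Acceleration under Specific Subroutines}\label{sec:acc}

Faster rates follow by inserting better lower bounds on $g_t$ into Lemmas~\ref{lem:basic} and~\ref{lem:pairwise}. Both subsections refer to the following assumption.

\begin{assumption}[Strong convexity of $f$]\label{ass:scf}
For some $\mu>0$ and all $x,y\in\R^n$,
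\[
  f(y)\ge f(x)+\grad f(x)^\top(y-x)+\tfrac\mu2\|y-x\|^2 .
\]
\end{assumption}

This implies $\mu\le L$. Moreover, if $p$ is $\grad f(x_t)$ or its orthogonal projection onto $\lin(\cA)$, then
\begin{equation}\label{eq:PL}
  \Delta_t\le p^\top(x_t-x^\star)-\frac\mu2\|x_t-x^\star\|^2\le\frac{\|p\|^2}{2\mu}.
\end{equation}

\subsection{The Closed-Loop Subroutine on Strongly Convex Sets}

\begin{assumption}[Strong convexity of $\cX$]\label{ass:scX}
There is $\alpha>0$ such that, for all $x,y\in\cX$ and $\rho\in[0,1]$, the set $\cX$ contains the closed ball with center $\rho x+(1-\rho)y$ and radius $\frac\alpha2\rho(1-\rho)\|x-y\|^2$.
\end{assumption}

\begin{theorem}\label{thm:sc}
Suppose that \texttt{CFW} is used, $f$ is convex, and Assumption~\ref{ass:scX} holds. Let $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:scf},
\[
  \Delta_t\le\frac{E}{(1+cN_t/2)^2},\qquad\text{where } E:=\frac{2L^2}{\alpha^2\mu}.
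\]
\item If $\|\grad f(x)\|\ge\sigma>0$ for all $x\in\cX$, then
\[
  \Delta_t\le\frac{LD^2}{2}\max\Big\{\frac\eta2,\,1-\frac{c\alpha\sigma}{2L}\Big\}^{N_t}.
\]
\end{enumerate}
\end{theorem}

The geometry enters through a standard inequality, which we prove for completeness.

\begin{lemma}\label{lem:scaling}
Let $\cX=\conv(\cA)$ satisfy Assumption~\ref{ass:scX}. If $v$ minimizes $u\mapsto p^\top u$ over $\cX$, then $p^\top(x-v)\ge\frac\alpha2\|p\|\,\|x-v\|^2$ for all $x\in\cX$. In particular, $D\le2/\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
The function $u\mapsto p^\top(u-v)$ is nonnegative on the ball around $\rho x+(1-\rho)v$ given by Assumption~\ref{ass:scX}. Thus $\rho\,p^\top(x-v)\ge\frac\alpha2\rho(1-\rho)\|p\|\,\|x-v\|^2$. Divide by $\rho$ and let $\rho\downarrow0$. For the last claim, take $x,v\in\cX$ at distance $D$ and $p=x-v$. Then $p^\top(x-u)\le D^2=p^\top(x-v)$ for all $u\in\cX$, so $v$ is a minimizer and $D^2\ge\alpha D^3/2$.
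\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
By smoothness, the choice of $x_0$, and convexity,
\[
  f(x_0)\le f(x_{-1})+\grad f(x_{-1})^\top(x^\star-x_{-1})+\tfrac12LD^2\le f(x^\star)+\tfrac12LD^2 ,
\]
so $\Delta_0\le LD^2/2$. Assume $\Delta_t>0$, and let $k<t$ be productive. Lemmas~\ref{lem:basic}(iii) and~\ref{lem:scaling}, together with $g_k\ge\Delta_k>0$, give
\begin{equation}\label{eq:contract}
  \Delta_{k+1}\le\Big(1-c\min\Big\{1,\frac{\alpha\|\grad f(x_k)\|}{2L}\Big\}\Big)\Delta_k .
\end{equation}
Since the other iterations do not increase the error, this proves (ii).

For (i), put $u_k:=\sqrt{\Delta_k/E}$. We have $u_k\le u_0\le1$, because $\Delta_0\le LD^2/2\le2L/\alpha^2\le E$. By~\eqref{eq:PL}, we also have $u_k\le\alpha\|\grad f(x_k)\|/(2L)$. The minimum in~\eqref{eq:contract} is therefore at least $u_k$. Using $(1-z)^{-1/2}\ge1+z/2$ for $0\le z<1$, we obtain
\[
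  \frac1{u_{k+1}}\ge\frac{(1-cu_k)^{-1/2}}{u_k}\ge\frac1{u_k}+\frac c2 .
\]
Summing as in Theorem~\ref{thm:convex} gives $1/u_t\ge1+cN_t/2$.
\end{proof}

Theorem~\ref{thm:sc} implies \cite[Theorem~3]{GSH}. Part (ii) there has $8L$ in place of $2L$. With $q:=\sqrt{\eta/2}$, so that $c=(1-q)(1+q)$, the bound on $\Delta_{h_j}$ in part (i) there is
\[
  \frac{\max\{LD^2/2,\ 1152E/(1+q)^2\}}{(1+(1-q)j)^2}\ \ge\ \frac{1152E}{(1+q+cj)^2}\ \ge\ \frac{288E}{(1+cj/2)^2}.
\]

\subsection{Linear Rates for Matching Pursuit, Pairwise and Away-Step Subroutines}

The last theorem is stated in terms of two known constants.

\begin{definition}[Minimal directional width \cite{Loc}]
Let $w_\cA$ be the minimum of $\max_{v\in\cA}p^\top v$ over unit vectors $p\in\lin(\cA)$.
\end{definition}

\begin{definition}[Geometric strong convexity \cite{LJ}]\label{def:geo}
Let $\cA$ be finite. For $x\in\conv(\cA)$, set
\[
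  \hat g(x):=\min_{\cS}\ \max_{s\in\cS,\,v\in\cA}\grad f(x)^\top(s-v),
\]
where $\cS$ ranges over the subsets of $\cA$ of which $x$ is a convex combination with positive weights. Then
\[
  \mu_\cA:=\inf\frac{2\big(f(y)-f(x)-\grad f(x)^\top(y-x)\big)}{\tau(x,y)^2},\qquad
  \tau(x,y):=\frac{\grad f(x)^\top(x-y)}{\hat g(x)},
\]
where the infimum is over all $x,y\in\conv(\cA)$ with $\grad f(x)^\top(x-y)>0$.
\end{definition}

If $\cA=-\cA$, then $w_\cA>0$ by compactness. Under Assumptions~\ref{ass:finite} and~\ref{ass:scf}, we have $\mu_\cA>0$ by \cite[Theorem~6]{LJ}. These facts serve only to make the constant $G$ below finite.

\begin{theorem}\label{thm:linear}
Suppose that Assumption~\ref{ass:scf} holds. Let $G:=1/(2\mu w_\cA^2)$ for \texttt{MP}, $G:=1/(2\mu_\cA)$ for \texttt{PFW}, and $G:=2/\mu_\cA$ for \texttt{AFW} with finitely many atoms. Then, for every $t\ge0$,
\[
  \Delta_t\le\Delta_0\max\Big\{1-\frac cR,\ 1-\frac{c}{GLD^2}\Big\}^{N_t}.
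\]
For \texttt{PFW}, we also have $\Delta_t\le\Delta_0\big(1+c/(GLD^2)\big)^{-n_t}$, where $n_t=\lfloor t/|\cA|\rfloor-B$.
\end{theorem}

At $t=h_j$, the first bound is \cite[Theorem~4]{GSH}. The proof rests on an error bound from \cite{LJ,Loc,Ped}, which can be read off the definitions.

\begin{lemma}\label{lem:eb}
In the setting of Theorem~\ref{thm:linear}, $\Delta_k\le Gg_k^2$ for every $k\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eb}]
For \texttt{MP}, let $p$ be the projection of $\grad f(x_k)$ onto $\lin(\cA)$. Then $g_k=\max_{v\in\cA}p^\top v\ge w_\cA\|p\|$, and~\eqref{eq:PL} gives the claim. For \texttt{PFW} and \texttt{AFW}, we may assume $\Delta_k>0$, so that $\grad f(x_k)^\top(x_k-x^\star)>0$ by convexity. With $\tau:=\tau(x_k,x^\star)$, Definition~\ref{def:geo} gives
\[
  \Delta_k\le\tau\hat g(x_k)-\frac{\mu_\cA}2\tau^2\le\frac{\hat g(x_k)^2}{2\mu_\cA}.
\]
Finally, $0\le\hat g(x_k)\le\grad f(x_k)^\top(s_k-v_k)$. The last quantity equals $g_k$ for \texttt{PFW} and is at most $2g_k$ for \texttt{AFW}.
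\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
At a productive iteration $k$, Lemmas~\ref{lem:basic}(iii) and~\ref{lem:eb} and the bound $\Delta_k\le Rg_k$ give $\Delta_k-\Delta_{k+1}\ge\min\{c/R,\,1/(GK)\}\,\Delta_k$. Over a \texttt{PFW} window $\{a,\dots,b-1\}$, Lemmas~\ref{lem:pairwise} and~\ref{lem:eb} give $\Delta_a-\Delta_b\ge\Delta_b/(GK)$. Since $1/(GK)=c/(GLD^2)$ and the error never increases, multiplying the resulting contraction factors proves both bounds.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{GH} D.~Garber and E.~Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{ICML}, 2015.

\bibitem{GSH} K.-H.~Giang-Tran, S.~Shafiee, and N.~Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512, 2026.

\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{NeurIPS}, 2015. arXiv:1511.05932.

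\bibitem{LLX} G.~Lan, T.~Li, and Y.~Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.

\bibitem{LP} E.~S.~Levitin and B.~T.~Polyak. Constrained minimization methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 6(5):1--50, 1966.

\bibitem{Lin} C.-J.~Lin. On the convergence of the decomposition method for support vector machines. \emph{IEEE Transactions on Neural Networks}, 12(6):1288--1298, 2001.

\bibitem{Loc} F.~Locatello, R.~Khanna, M.~Tschannen, and M.~Jaggi. A unified optimization view on generalized matching pursuit and Frank-Wolfe. In \emph{AISTATS}, 2017.

\bibitem{MM} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{ICML}, 2020.

\bibitem{Pal} A.~Palmieri, F.~Rinaldi, S.~Salzo, and S.~Venturini. Iteration complexity of inexact projection-free methods for bilevel optimization. arXiv:2602.23076, 2026.

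\bibitem{Ped} F.~Pedregosa, G.~Negiar, A.~Askari, and M.~Jaggi. Linearly convergent Frank-Wolfe with backtracking line-search. In \emph{AISTATS}, 2020.

\bibitem{Pena} J.~Pe\~na. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.

\bibitem{Polyak} B.~T.~Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{RZ} F.~Rinaldi and D.~Zeffiro. Avoiding bad steps in Frank-Wolfe variants. arXiv:2012.12737, version of November 2022.

\bibitem{TTP} K.~Tsuji, K.~Tanaka, and S.~Pokutta. Sparser kernel herding with pairwise conditional gradients without swap steps. arXiv:2110.12650, 2021.

\bibitem{WPP} E.~Wirth, J.~Pe\~na, and S.~Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, version of May 2025.

\bibitem{YI} S.~Yagishita and M.~Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.

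\end{thebibliography}

\end{document}
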